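\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Etot}{\mathcal{E}_{\mathrm{tot}}}
\newcommand{\Edeg}{\mathcal{E}_{\mathrm{deg}}}
\newcommand{\Dev}{\mathrm{Dev}}

\title{Minimax Rates for Uncoupled Regression\\ from Pairwise Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Uncoupled regression} asks for a predictor when features and target values cannot be linked. Xu, Honda, Niu and Sugiyama proposed to learn it from pairwise comparisons. With independent pairs, they obtained consistency for uniformly distributed targets and proved that consistency is impossible in general. We show that this obstruction disappears once an individual may be compared more than once, and we determine the optimal rates. Nothing is assumed about the conditional distribution of the target, and all pairs are chosen before any answer is seen. With $m$ comparisons and a hypothesis class of pseudo-dimension $d$, the minimax excess risk over bounded targets has order $\sqrt{d/m}\,\log(em/d)$. When $d\ge\log^3m$, we determine the rate up to universal constants for every continuous target distribution with a finite mean. We also determine the price of anonymity. If each of $n\ge d^2$ individuals is compared at most $\Delta$ times, the minimax rate over bounded targets is the supervised rate plus a term of order $1$ for $\Delta=1$, $\log\log n/\log n$ for $\Delta=2$, and $1/(\Delta\log n)$ for $\Delta\ge3$.
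\end{abstract}

\section{Introduction}

Sensitive quantities such as income are often released without the records to which they belong. A learner then knows the distribution of the features and that of the target, but has no labeled example. The two marginals do not determine the regression function, so some further assumption or some further data is needed.

Xu, Honda, Niu and Sugiyama \cite{XHNS} suggested \emph{pairwise comparison data}: pairs of individuals for which one is told who has the larger target. Their aim was to dispense with assumptions on the regression function. They reached the parametric rate when the target is uniformly distributed. For other targets their bounds contain a term that does not vanish with the sample size, and they exhibited two distributions with different regression functions that their data cannot distinguish. This leaves the basic question open. Can comparisons replace labels without any model, and how many comparisons is a label worth?

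In \cite{XHNS}, every individual belongs to a single pair. We let the pairs form an arbitrary graph, which is still fixed before any answer is seen, as in a one-round survey. We prove upper bounds together with lower bounds that hold for all such graphs, under two kinds of budget.

First, we bound the total number $m$ of comparisons. We define a functional $\rho_F$ of the target distribution $F$ and prove that the minimax excess risk $\Etot$ for classes of pseudo-dimension $d$ satisfies
\[
c\,\rho_F\Big(\sqrt{d/m}\Big)\ \le\ \Etot\ \le\ C\,\rho_F\Big(\sqrt{(d+\log^3m)/m}\Big)
\]
for every continuous $F$ with a finite mean, where $c$ and $C$ are universal. In the worst case over bounded targets, the rate is $\sqrt{d/m}\log(em/d)$ for all $d\le m$. Thus $m$ comparisons are worth $m/\log^2(em/d)$ labels, and the logarithm cannot be removed.

The design that attains these rates compares a few individuals many times and nearly discloses their targets. We therefore also bound the number $\Delta$ of comparisons per individual, and we find the minimax rate for every $\Delta$. Two comparisons per individual already give consistency, and three give a strictly better rate. For fixed $d$, matching supervised learning on $n$ individuals is possible exactly when $\Delta$ is at least of order $\sqrt n/\log n$.

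Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem. Sections~\ref{sec:total} and~\ref{sec:degree} treat the two budgets. Section~\ref{sec:examples} evaluates $\rho_F$ for common distributions, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

Without comparisons, uncoupled and shuffled regression have been studied under structural assumptions. Monotone regression functions are treated in \cite{CS,RW,BDD,DM} and linear ones in \cite{HSS,LWX,GWX}. The rate $\log\log n/\log n$ also appears in \cite{RW}, where it comes from deconvolving additive noise. We have no noise model.

The closest work is \cite{XHNS}, whose data correspond to our case $\Delta=1$. In \cite{XBSD}, comparisons are combined with some labels, under smoothness or linearity assumptions. The effect of the comparison graph on estimating the scores of a fixed set of items is studied in \cite{Shah}.

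Braverman, Mao and Weinberg \cite{BMW} study splitting $n$ items at the median with few rounds of comparisons. In one round with average degree $\Delta=o(n^{1/4})$, the optimal number of misplaced items has order $n/\Delta$. They compare items with a sorted skeleton, and they use nested samples to locate an approximate median. Our anchors follow these ideas. Regression does not require placing individuals correctly, and our rates are faster than their misplacement rate.

We use several classical devices. Unbiased transformations of threshold observations come from interval censoring \cite{GW,GG}, where the thresholds are observed. The allocation of samples to scales follows multilevel Monte Carlo \cite{Giles,BG}. Characterizing a rate by a modulus of continuity and its dual goes back to \cite{DL}; see also \cite{PW}. Gaining a logarithm through unbiased estimation of an approximating polynomial is the method of \cite{LNS,WY}.

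\section{Problem Settings}\label{sec:setting}

This section defines the risk, the data and the minimax quantities. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Unless stated otherwise, $\asymp$ means equality up to such constants.

\subsection{Uncoupled Regression Problem}

Let $(X,Y)\sim P$, where $X$ lies in an arbitrary feature space and $Y$ is real with $\E|Y|<\infty$. The distribution function $F$ of $Y$ is continuous. As in \cite{XHNS}, we take $F$ to be known; Appendix~\ref{sec:unknown} removes this assumption. Let $Q$ be the quantile function and $U=F(Y)$. Then $U$ is uniform on $[0,1]$ and $Y=Q(U)$ almost surely.

Up to a term that does not depend on $h$, the risk of a model $h$ under the Bregman divergence of a convex function $\phi$ is
\[
R(h)=\E\big[h(X)\phi'(h(X))-\phi(h(X))\big]-\Gamma(\phi'\circ h),
\qquad \Gamma(g)=\E[Yg(X)].
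\]
The first term involves only unlabeled data, so the task is to estimate $\Gamma$ uniformly over a class of functions.

We state the results for the squared loss $\phi(z)=z^2$ and a class $\cH$ of $[-1,1]$-valued functions with pseudo-dimension at most $d$, under the usual measurability conventions. For an estimator $\hat\Gamma$, put
\[
\Dev(\hat\Gamma)=\E\sup_{g\in\cH}|\hat\Gamma(g)-\Gamma(g)|.
\]
Let $\hat h$ minimize $n^{-1}\sum_{i\le n}h(X_i)^2-2\hat\Gamma(h)$ over $\cH$. The standard analysis of empirical risk minimization gives
\begin{equation}\label{eq:erm}
\E R(\hat h)-\inf_{\cH}R\le4\,\Dev(\hat\Gamma)+C\sqrt{d/n}.
\end{equation}
All our upper bounds are proved for $\Dev$. They therefore extend to other Bregman divergences, by applying them to a rescaling of $\{\phi'\circ h:h\in\cH\}$.

\subsection{Pairwise Comparison Data}

There are $n$ independent individuals $(X_i,Y_i)\sim P$. A \emph{design} is a graph on these individuals. It may depend on $F$, on the features and on independent randomness, but not on any answer. The learner sees all features and, for each edge $\{i,j\}$, whether $Y_i>Y_j$. It then outputs some $\hat h\in\cH$. The minimax excess risk is
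\[
\sup_{\cH}\ \inf_{\text{design, learner}}\ \sup_{P:\,Y\sim F}\ \Big(\E R(\hat h)-\inf_{\cH}R\Big).
\]
We denote it by $\Etot(F,d,m)$ when the graph has at most $m$ edges and $n$ may be chosen freely. We denote it by $\Edeg(F,d,n,\Delta)$ when $n$ is given and all degrees are at most $\Delta$. For reference, the rate with $n$ bounded labels is $\sqrt{d/n}$.

The proofs of our lower bounds also give bounds of the same order on the $L^1(P_X)$ error of an arbitrary estimator of $\E[Y\mid X]$.

\section{Empirical Risk Minimization by Threshold Simulation}\label{sec:total}

In this section the total number of comparisons is limited. We convert comparisons into queries against random known thresholds, and call this the \emph{threshold simulation} (TS) approach.

We first define the functional that governs the rate. Let $w(u)=\min\{u,1-u\}$ on $[0,1]$, and $w=0$ elsewhere. Let $\mathcal A(\epsilon)$ be the set of $1$-Lipschitz functions $\Psi:\R\to\R$ that vanish outside $(0,1)$ and satisfy
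\begin{equation}\label{eq:A}
\int_0^1\frac{\Psi(u)^2}{w(u)}\,du\le\epsilon^2,
\qquad
\int_\R\big(\Psi(u+r)-\Psi(u)\big)^2du\le\epsilon^2r\quad(0<r\le1).
\end{equation}
Define
\begin{equation}\label{eq:rho}
\rho_F(\epsilon)=\sup_{\Psi\in\mathcal A(\epsilon)}\int_\R\Psi(F(y))\,dy .
\end{equation}
The last integral equals $\int\Psi\,dQ=-\int_0^1\Psi'Q$, where $dQ$ is the Stieltjes measure on $(0,1)$. Scaling $\Psi$, and testing with $\Psi=\epsilon w$, give
\begin{equation}\label{eq:basic}
\rho_F(a\epsilon)\le a\rho_F(\epsilon)\quad(a\ge1),
\qquad
\rho_F(\epsilon)\ge\epsilon\,\E|Y-Q(1/2)|\quad(\epsilon\le1).
\end{equation}

The design has a set of \emph{anchors}, whose quantiles are calibrated by comparisons alone.

\begin{lem}\label{lem:cal}
Let $K=2^L\ge2$. There is a design with $K$ anchors and at most $2K^2L^2$ comparisons from which one computes random numbers $0\le\tau_0\le\dots\le\tau_K\le1$, with $\tau_j-\tau_{j-1}\le4/K$, such that the following holds. For a new individual, let $J$ be the number of anchors with a smaller target, and put $\hat U=\tau_J$. Then $\hat U$ has a density bounded by $C$, and
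\[
\Prob\big(|\hat U-U|>r/K\mid U\big)\le Cr^{-3}\qquad(r>0).
\]
Both statements average over the calibration.
\end{lem}

Finding $\hat U$ would take $K$ comparisons, but thresholds for $\hat U$ can be simulated cheaply. To give an individual \emph{rate} $D$, draw for each anchor an independent Poisson process of intensity $D$ on $[0,4/K)$. Compare the individual with that anchor if the process has a point. This uses no answers and costs at most $4D$ comparisons on average.

Once the $\tau_j$ are known, shift the process of the $j$-th smallest anchor by $\tau_{j-1}$ and keep its points in $[\tau_{j-1},\tau_j)$. Fill $\R\setminus[\tau_0,\tau_K)$ with an independent process of the same intensity. The result $\Pi$ is a Poisson process of intensity $D$ on $\R$, independent of $(X,U)$ and of the calibration. For $t\in[\tau_{j-1},\tau_j)$, we have $\hat U>t$ exactly when the individual beats the $j$-th smallest anchor. Hence we observe $\ind{\hat U>t}$ for all $t\in\Pi$. In particular, we observe $t^-=\max\{t\in\Pi:t<\hat U\}$, and $\hat U-t^-$ is an independent exponential variable with rate $D$.

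Next, we decompose $Q$ into parts that have unbiased estimators at different rates. Let $D$ range over the powers of two in $[1,m/64]$. For $q_0\in\R$, $v_*\in L^2(w\,du)$ and $v_D\in L^2(\R)$, put
\begin{align*}
\tilde Q(u)&=q_0+\int_0^1v_*(t)\big(\ind{u>t}-\ind{t<\tfrac12}\big)dt
+\sum_D\int_0^\infty De^{-Ds}v_D(u-s)\,ds,\\
\Lambda&=\|v_*\|_{L^2(w)}+\sum_D\sqrt D\,\|v_D\|_2 .
\end{align*}

\begin{lem}\label{lem:dual}
Let $m\ge64$ and $\epsilon=\sqrt{d/m}$. One can choose $q_0,v_*,(v_D)$ so that
$\|Q-\tilde Q\|_{L^1(0,1)}+\epsilon\Lambda\le9\rho_F(\epsilon)$.
\end{lem}

Take the largest $K=2^L$ with $2K^2L^2\le m/2$. We use disjoint groups of new individuals: a group $G_0$ of $n_{\mathrm U}$ who are never compared, a group $G_*$ of $n_*$ at rate $1$, and for each $D$ a group $G_D$ of $n_D$ at rate $D$. The sizes are
\[
n_*=\Big\lceil\frac{m\|v_*\|_{L^2(w)}}{64\Lambda}\Big\rceil,
\qquad
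n_D=\Big\lceil\frac{m\|v_D\|_2}{64\sqrt D\,\Lambda}\Big\rceil,
\]
and groups whose function is zero are omitted. For $i\in G_*$, let
\[
T_i=\sum_{t\in\Pi_i\cap(0,1)}v_*(t)\big(\ind{\hat U_i>t}-\ind{t<\tfrac12}\big).
\]
The estimator is
\[
\hat\Gamma_{\mathrm{TS}}(g)=\frac{q_0}{n_{\mathrm U}}\sum_{i\in G_0}g(X_i)
+\frac1{n_*}\sum_{i\in G_*}T_i\,g(X_i)
+\sum_D\frac1{n_D}\sum_{i\in G_D}v_D(t_i^-)\,g(X_i).
\]
If $m<64$, or if the random graph has more than $m$ edges, we make no comparisons and use $Q(1/2)\,n_{\mathrm U}^{-1}\sum_{i\in G_0}g(X_i)$ instead. Write $\beta_F(\eta)=\int\min\{w,\eta\}\,dQ$.

\begin{thm}\label{thm:upper}
For every $F$, all $1\le d\le m$, and all sufficiently large $n_{\mathrm U}$,
\[
\Dev(\hat\Gamma_{\mathrm{TS}})
\le C\rho_F\Big(\sqrt{d/m}\Big)+C\beta_F\Big(\frac{\log m}{\sqrt m}\Big)
\le C'\rho_F\Big(\sqrt{(d+\log^3m)/m}\Big),
\]
where $C'$ is universal. The same bounds hold for $\Etot(F,d,m)$.
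\end{thm}

The term $\beta_F$ is the cost of calibration, and it does not grow with $d$. The next theorem shows that no design and no learner can improve the other term.

\begin{thm}\label{thm:lower}
For every $F$ and all $1\le d\le m$, we have
$\Etot(F,d,m)\ge\frac1{20}\rho_F\big(\sqrt{d/m}\big)$.
\end{thm}

The proof bounds the Fisher information of an arbitrary comparison graph by a sum over its vertices. The neighbors of a vertex cut $[0,1]$ into cells. The first condition in \eqref{eq:A} controls the two outer cells, and the second controls the inner ones.

\begin{cor}\label{cor:rate}
If $\log^3m\le d\le m$, then $\Etot(F,d,m)\asymp\rho_F(\sqrt{d/m})$ for every $F$. Moreover, for all $1\le d\le m$,
\[
\sup_{F\text{ on }[0,1]}\Etot(F,d,m)\asymp\sqrt{\frac dm}\,\log\frac{em}d .
\]
\end{cor}

The logarithm is caused by rough quantile functions together with the restriction to one round. It disappears if either is removed. Part (a) below is an application of the multilevel estimator of \cite{BG}.

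\begin{prop}\label{prop:extra}
Let $1\le d\le m$.
\begin{enumerate}
\item[(a)] If $Q$ has a Lipschitz derivative on $[0,1]$, then $\Etot(F,d,m)\le C_F\sqrt{d/m}$, where $C_F$ depends only on $F$.
\item[(b)] If $Y\in[0,1]$ and each pair may depend on earlier answers, then $m$ comparisons give excess risk at most $C\sqrt{d/m}$.
\end{enumerate}
\end{prop}

\section{Empirical Risk Minimization by Heap Counting}\label{sec:degree}

In this section each individual is compared at most $\Delta$ times, and $Y\in[0,1]$. Even an observer who knows all other targets then learns from the answers only which of $\Delta+1$ intervals contains a given target. The anchors of the TS approach are no longer available.

We begin with $\Delta=1$. The risk approximation method of \cite{XHNS} has, with its best weights, asymptotic excess risk at most a constant times $\mathrm{Err}(F)=\min_{a,b}\int_0^1|Q(u)-a-bu|\,du$. This is optimal for every $F$. In particular, disjoint pairs allow consistency only for uniform targets.

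\begin{prop}\label{prop:pairs}
For all $F$, $d$ and $n$, we have $\Edeg(F,d,n,1)\ge2\,\mathrm{Err}(F)$.
\end{prop}

For $\Delta\ge2$, polynomials can replace affine functions. Place individuals on the nodes $0,1,\dots,k$ of a tree with root $0$. In the \emph{path}, the parent of $i$ is $i-1$. In the \emph{binary tree}, it is $\lfloor i/2\rfloor$. The degrees are at most $2$ and $3$, respectively. Let $I_j$ indicate that each of the nodes $1,\dots,j$ has a smaller target than its parent, so that these nodes form a heap below the root. Let $H_j$ be the product of the subtree sizes in the tree on $\{1,\dots,j\}$, and set $I_0=H_0=1$. For a polynomial $p(z)=\sum_{j\le k}c_jz^j$, put
\[
T[p]=\sum_{j\le k}c_jH_jI_j .
\]

\begin{lem}\label{lem:heap}
Suppose that $U_1,\dots,U_k$ are i.i.d.\ with a continuous distribution function $\Phi$, independently of $(X_0,U_0)$. Then $\E[T[p]\mid X_0,U_0]=p(\Phi(U_0))$. For the path $H_j=j!$, and for the binary tree $H_j\le(2e)^j$. If $|p|\le1$ on $[0,1]$, then $|c_j|\le6^k$ for all $j$.
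\end{lem}

The \emph{heap counting} (HC) approach uses $T[p]$ as a surrogate label for the root, where $\|p-Q\|_1\le C/k$. The size of $H_j$ allows $k\asymp\log n/\log\log n$ for paths and $k\asymp\log n$ for binary trees. For large $\Delta$, we first rank individuals to accuracy $1/\Delta$ and then count heaps inside windows of that width. The HC approach is optimal for every $\Delta\ge2$.

\begin{thm}\label{thm:degree}
For all $n\ge16$, $1\le d\le\sqrt n$ and $\Delta\ge1$,
\[
\sup_{F\text{ on }[0,1]}\Edeg(F,d,n,\Delta)\ \asymp\ \sqrt{\frac dn}+
\begin{cases}
1&(\Delta=1),\\[2pt]
\dfrac{\log\log n}{\log n}&(\Delta=2),\\[8pt]
\dfrac1{\Delta\log n}&(\Delta\ge3).
\end{cases}
\]
The lower bounds already hold for the uniform distribution on $[0,\frac13]\cup[\frac23,1]$.
\end{thm}

Corollary~\ref{cor:rate} and Theorem~\ref{thm:degree} together quantify the price of anonymity. For fixed $d$, a total of $O(n)$ comparisons gives error $\log n/\sqrt n$ if a few individuals may be compared often. It gives only $1/\log n$ if everyone is compared a bounded number of times.

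\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates $\rho_F$ for several target distributions. With $\epsilon=\sqrt{d/m}$ and $d\ge\log^3m$, each entry is the minimax excess risk.

\begin{table}[h]
\centering
\caption{Order of $\rho_F(\epsilon)$ as $\epsilon\to0$, up to constants depending on $F$.}\label{tab:examples}
\begin{tabular}{ll}
\toprule
Target distribution & $\rho_F(\epsilon)$\\
\midrule
Supported on a compact interval, with density bounded below & $\epsilon$\\
Gaussian & $\epsilon\sqrt{\log\log(1/\epsilon)}$\\
Exponential & $\epsilon\sqrt{\log(1/\epsilon)}$\\
Pareto with index $\alpha>1$ & $\epsilon^{1-1/\alpha}$\\
Bounded, with disconnected support & $\epsilon\log(1/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

For Gaussian targets, which were used in the synthetic experiments of \cite{XHNS}, comparisons are almost as good as labels. For Pareto targets, a standard model of income, labels give the rate $\epsilon$ when $\alpha>2$, while one round of comparisons loses a polynomial factor.

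\section{Conclusions}\label{sec:conclusion}

Pairwise comparisons suffice for regression with no model for the conditional distribution of the target, provided that individuals can be compared more than once. We found the minimax rates under a total budget and under a budget per individual, and showed that the TS and HC approaches attain them.

Some cases remain open. For a given $F$ and $d<\log^3m$, Theorems~\ref{thm:upper} and~\ref{thm:lower} can differ by a factor of order up to $(\log^3m/d)^{1/2}$. Theorem~\ref{thm:degree} assumes $d\le\sqrt n$. Finally, our upper bounds assume, as in \cite{XHNS}, that comparisons of the realized targets are reported correctly.

\appendix

\section{Estimating the Quantile Function}\label{sec:unknown}

Suppose that $F$ is unknown and that we have an independent sample of $n_Y$ target values, with empirical quantile function $\hat Q$. The TS and HC approaches use $Q$ only as a given nondecreasing integrable function. When run with $\hat Q$, they therefore estimate $\E[\hat Q(U)g(X)]$, which differs from $\Gamma(g)$ by at most $\|\hat Q-Q\|_1$.

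The quantities $\rho_F$ and $\beta_F$ are suprema of $-\int\Psi'Q$ over sets of functions with $|\Psi'|\le1$. So they also change by at most $\|\hat Q-Q\|_1$. Hence the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:degree} hold with the additional term
\[
C\,\E\|\hat Q-Q\|_1=C\,\E\int|\hat F-F|\,dy\le\frac C{\sqrt{n_Y}}\int\sqrt{F(1-F)}\,dy .
\]

\section{Proofs}\label{sec:proofs}

We repeatedly use the following standard inequality. If the pairs $(X_i,W_i)$ are independent, then
\begin{equation}\label{eq:max}
\E\sup_{g\in\cH\cup\{1\}}\Big|\sum_i\big(W_ig(X_i)-\E W_ig(X_i)\big)\Big|
\le C\Big(d\sum_i\E W_i^2\Big)^{1/2}.
\end{equation}
To obtain it, symmetrize and condition on the data. Apply Dudley's bound in $L^2(\nu)$, where $\nu$ is the probability measure proportional to $\sum_iW_i^2\delta_{X_i}$. The covering number at radius $r<1$ is at most $(C/r)^{Cd}$ for every $\nu$ \cite[Theorem 2.6.7]{VW}. Jensen's inequality then gives \eqref{eq:max}.

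\subsection{Proof of Lemma~\ref{lem:cal}}

Let $A_1,\dots,A_K$ be the values of $U$ for the anchors. Compare all pairs of anchors. For $\ell=1,\dots,L$, compare a group of $N_\ell=LK^22^{-\ell}$ new individuals with each of the first $2^\ell$ anchors. This takes at most $2K^2L^2$ comparisons.

Fix an anchor $i$ and put $a_0=0$. For $\ell\ge1$, let $a_\ell$ be the largest of $A_1,\dots,A_{2^\ell}$ that is at most $A_i$, or $0$ if there is none. Thus $a_L=A_i$. Add up, over $\ell$, the fraction of group $\ell$ that lies in $(a_{\ell-1},a_\ell]$. This sum is observed. Let $\tilde A_i$ be the minimum of the sum and $1-1/K$.

Given the anchors, the sum has mean $A_i$ and consists of independent terms in $[0,1/K]$. Its variance is at most $V=\sum_\ell(A_i-a_{\ell-1})/N_\ell$, so its fourth central moment is at most $3V^2+V/K^2$. Since $\Prob(A_i-a_\ell>r\mid A_i)\le(1-r)^{2^\ell-1}$, Minkowski's inequality gives
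\[
\E[V^2\mid A_i]^{1/2}\le C\sum_\ell2^{-\ell}/N_\ell\le CK^{-2}.
\]
Therefore
\begin{equation}\label{eq:fourth}
\E\big[(\tilde A_i-A_i)^4\mid A_i\big]\le CK^{-4}.
\end{equation}

Fix $u\in(0,1)$ and $r\ge1$, and consider two events.
\begin{enumerate}
\item[(i)] Every anchor satisfies $|\tilde A_i-A_i|\le r/K+|A_i-u|$.
\item[(ii)] For every $v\in[0,u]$, at least $K(u-v)/2-r$ anchors lie in $(v,u)$.
\end{enumerate}
By \eqref{eq:fourth}, event (i) fails with probability at most $CK\int(r+K|v-u|)^{-4}dv\le Cr^{-3}$. If (ii) fails, then for some integer $j$ with $2r-1<j\le Ku$, the interval $(u-j/K,u)$ contains at most $j/2$ anchors. By Chernoff's bound, this has probability at most $\sum_{j>2r-1}e^{-j/8}\le Cr^{-3}$.

Now relabel the anchors in increasing order, put $A_0=\tilde A_0=0$, and define
\[
\tau_j^0=\min_{0\le i\le K}\big\{\tilde A_i+4(j-i)_+/K\big\},
\qquad \tau_j=\tau_j^0+\zeta,
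\]
where $\zeta$ is independent and uniform on $[0,1/K]$. The sequence $\tau^0$ is nondecreasing, has increments at most $4/K$, and lies in $[0,1-1/K]$.

Suppose that (i) and (ii) hold and that $J$ anchors lie below $u$. Then $\tau_J^0\le\tilde A_J\le u+r/K$. For $i>J$ we have $\tilde A_i\ge u-r/K$. For $i\le J$,
\[
\tilde A_i+\frac{4(J-i)}K\ge A_i-\frac rK-(u-A_i)+2(u-A_i)-\frac{4r}K=u-\frac{5r}K .
\]
So $|\tau_J^0-u|\le5r/K$, which proves the tail bound. The density of $\hat U$ at $x$ is
\[
K\,\Prob(x-1/K\le\tau_J^0\le x)\le CK\int(1+K|u-x|)^{-3}du\le C.\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:dual}}

For $f\in L^1(0,1)$, let $N(f)$ be the infimum of $\|f-\tilde Q\|_1+\epsilon\Lambda$ over all $q_0,v_*,(v_D)$. This is a seminorm with $N(f)\le\|f\|_1$. By the Hahn--Banach theorem, there is a function $\theta$ on $(0,1)$ with $|\theta|\le1$, $\int\theta Q=N(Q)$, and $|\int\theta f|\le N(f)$ for all $f$. In particular, $|\int\theta\tilde Q|\le\epsilon\Lambda$ for every choice of the components.

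Using only $q_0$ gives $\int\theta=0$. Extend $\theta$ by zero and put $\Psi(t)=\int_t^\infty\theta$. Then $\Psi$ is $1$-Lipschitz, vanishes outside $(0,1)$, and satisfies $\int\Psi\,dQ=N(Q)$.

Using only $v_*$ gives $|\int v_*\Psi|\le\epsilon\|v_*\|_{L^2(w)}$, and hence $\int_0^1\Psi^2/w\le\epsilon^2$.

Let $\nu(d\omega)=(2\pi)^{-1}|\int\theta(u)e^{-i\omega u}du|^2d\omega$, a measure of mass at most $1$. Using only $v_D$, Plancherel's identity gives
\[
\int\frac{D^2}{D^2+\omega^2}\,\nu(d\omega)\le\epsilon^2D .
\]
It also gives $\|\Psi(\cdot+r)-\Psi\|_2^2\le\int\min\{r^2,4/\omega^2\}\,\nu(d\omega)$. If $r\le64/m$, this is at most $r^2\le64\epsilon^2r$. If $64/m<r\le1$, take the power of two $D\in(1/(2r),1/r]$. The integrand is then at most $5/(D^2+\omega^2)$, so the integral is at most $5\epsilon^2/D\le10\epsilon^2r$.

Thus $\Psi\in\mathcal A(8\epsilon)$ and $N(Q)\le8\rho_F(\epsilon)$. Since $\rho_F(\epsilon)>0$, the lemma follows. \hfill$\square$

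\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\epsilon=\sqrt{d/m}$. By \eqref{eq:max}, the fluctuation due to $G_0$ tends to zero as $n_{\mathrm U}\to\infty$, and we omit it. By \eqref{eq:basic}, the fallback estimator has error at most $\E|Y-Q(1/2)|\le\sqrt m\,\rho_F(\epsilon)$. This settles the case $m<64$.

For $m\ge64$, the number of comparisons outside the calibration is at most a Poisson variable with mean
\[
4\Big(n_*+\sum_DDn_D\Big)\le\frac m{16}+4\Big(1+\frac m{32}\Big)\le\frac m4 .
\]
So the fallback is used with probability at most $e^{-cm}$, independently of the data, and it contributes at most $C\rho_F(\epsilon)$. It remains to analyze $\hat\Gamma_{\mathrm{TS}}$ without the cap on the number of edges.

Given the calibration, the summands of $\hat\Gamma_{\mathrm{TS}}(g)$ are independent, and its mean is the conditional expectation of $\tilde Q(\hat U)g(X)$. The variable $t^-$ has density at most $C$ because $\hat U$ does. Hence $\E v_D(t^-)^2\le C\|v_D\|_2^2$. The formula for the second moment of a Poisson sum gives
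\[
\E T_i^2\le2\int_0^1v_*(t)^2\,\Prob\big(\ind{\hat U>t}\ne\ind{t<\tfrac12}\big)\,dt\le C\|v_*\|_{L^2(w)}^2 .
\]
Apply \eqref{eq:max} given the calibration, and then Jensen's inequality. The expected supremum of the fluctuation around the conditional mean is at most
\[
C\sqrt d\,\Big(\frac{\|v_*\|_{L^2(w)}^2}{n_*}+\sum_D\frac{\|v_D\|_2^2}{n_D}\Big)^{1/2}\le C\epsilon\Lambda .
\]
The expected supremum of the conditional bias is at most
\[
\E|\tilde Q(\hat U)-Q(\hat U)|+\E|Q(\hat U)-Q(U)|
\le C\|\tilde Q-Q\|_1+\int\Prob(t\text{ lies between }U\text{ and }\hat U)\,dQ(t).
\]
The last probability is at most $Cw(t)$ by the density bound of Lemma~\ref{lem:cal}, and at most $C/K$ by its tail bound. Since $1/K\le C\log m/\sqrt m$, Lemma~\ref{lem:dual} gives the first inequality of the theorem.

For the second, note that a nonnegative unimodal function of height at most $\eta$ satisfies
\begin{equation}\label{eq:unimodal}
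\|\Psi(\cdot+r)-\Psi\|_2^2\le\eta\,\|\Psi(\cdot+r)-\Psi\|_1\le2\eta^2r .
\end{equation}
For $\eta=\log m/\sqrt m$ and $\Psi=\min\{w,\eta\}$, we also have $\int_0^1\Psi^2/w\le C\eta^2\log m$. Hence $\beta_F(\eta)\le\rho_F(C\eta\sqrt{\log m})$, and \eqref{eq:basic} applies. The bound on $\Etot$ follows from \eqref{eq:erm}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

We first show that the information in a comparison graph is at most three times the sum of the information at its vertices.

\begin{lem}\label{lem:fisher}
Fix a graph. Let the $U_i\in[0,1]$ be independent with continuous distributions, and let $O$ be the outcomes of the comparisons. Let $s_i(U_i)$ be centered and square integrable. The values of the neighbors of $i$ cut $[0,1]$ into cells. Let $\eta_i$ be the mean of $s_i$, under the law of $U_i$, over the cell that contains $U_i$. Then
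\[
\E\Big(\E\Big[\sum_is_i(U_i)\Bigm|O\Big]\Big)^2\le3\sum_i\E\eta_i^2 .
\]
\end{lem}

\begin{proof}
Write $U_{-i}$ for all variables except $U_i$. We have $\eta_i=\E[s_i(U_i)\mid O,U_{-i}]$, so the left side is at most $\E(\sum_i\eta_i)^2$. Also $\E[\eta_i\mid U_{-i}]=0$. If $i\ne j$ are not adjacent, then $\eta_j$ does not depend on $U_i$, and so $\E\eta_i\eta_j=0$.

If $i\sim j$, let $\eta_i^j$ be defined like $\eta_i$ after deleting the edge $\{i,j\}$. It does not depend on $U_j$, and $\E[\eta_i^j\mid U_{-i}]=0$. Hence $\E\eta_i^j\eta_j=\E\eta_i\eta_j^i=\E\eta_i^j\eta_j^i=0$, and
\[
\E\eta_i\eta_j=\E(\eta_i-\eta_i^j)(\eta_j-\eta_j^i)
\le\tfrac12\E(\eta_i-\eta_i^j)^2+\tfrac12\E(\eta_j-\eta_j^i)^2 .
\]
Given $U_{-i}$, the difference $\eta_i-\eta_i^j$ vanishes outside the two cells with endpoint $U_j$. On their union it equals $\eta_i$ minus its mean over that union. Its second moment is therefore at most the contribution of these two cells to that of $\eta_i$. Each cell is counted for at most two neighbors, so $\sum_{j\sim i}\E(\eta_i-\eta_i^j)^2\le2\E\eta_i^2$. Summing over $i$ proves the lemma.
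\end{proof}

Let $\epsilon=\sqrt{d/m}$ and $a=1/20$. Take $\Psi\in\mathcal A(\epsilon)$ with $\gamma=\int\Psi\,dQ>0$. Let $X=(j,\xi)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and call $j$ the type. For $b\in[-1,1]^d$, let $U$ have conditional density
\[
1-ab_j\xi\,\Psi'(u)\in[\tfrac12,\tfrac32].
\]
Then $U$ is uniform, $Y=Q(U)$ has distribution $F$, and $\E[Y\mid X]=\E Y+a\gamma b_j\xi$. Let $\cH$ consist of the functions $h_b(j,\xi)=b_j\xi$ with $b\in\{\pm1\}^d$. Under such a parameter $b$, the excess risk of $h_{\hat b}$ is $4a\gamma$ times the fraction of indices with $\hat b_j\ne b_j$.

Condition on the features and the graph, whose law does not depend on $b$. Fix $j$ and any $b\in[-1,1]^d$. Let $f_i$ be the density of $U_i$. Put $s_i=-a\xi_i\Psi'/f_i$ if $i$ has type $j$, and $s_i=0$ otherwise. The Fisher information of $O$ for $b_j$ is the left side in Lemma~\ref{lem:fisher}. For an individual of type $j$,
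\[
\E\eta_i^2=a^2\,\E\sum_{\text{cells }I}\frac{(\int_I\Psi')^2}{\int_If_i}
\le2a^2\,\E\sum_{\text{cells }I}\frac{(\int_I\Psi')^2}{|I|}.
\]
Let $D$ be the degree of $i$. If $D=0$, the last sum is zero. Otherwise the two outer cells contribute at most
\[
\frac32D\int_0^1\Psi(u)^2\Big(\frac1u+\frac1{1-u}\Big)du\le3D\epsilon^2 .
\]
An inner cell $(u,u+r)$ has two neighbors as endpoints and contains none of the others. So for $D\ge2$ the inner cells contribute at most
\[
\frac94D(D-1)\int_0^1\Big(1-\frac r2\Big)^{D-2}\frac{\|\Psi(\cdot+r)-\Psi\|_2^2}r\,dr\le5D\epsilon^2 .
\]
Hence the Fisher information is at most $48a^2\epsilon^2M_j$, where $M_j$ is the total degree of the individuals of type $j$.

The total variation distance along a one-parameter family is at most half the integral of the square root of the Fisher information. Changing $b_j$ from $-1$ to $1$ therefore moves the law of $O$ by at most $7a\epsilon\sqrt{M_j}$. Since $\sum_jM_j\le2m$, the average of these bounds over $j$ is at most $7a\sqrt2\le1/2$. By Assouad's argument, for $b$ uniform on $\{\pm1\}^d$, every learner errs on at least a quarter of the indices in expectation. Its expected excess risk is at least $a\gamma$. Taking the supremum over $\Psi$ completes the proof. \hfill$\square$

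\subsection{Proof of Corollary~\ref{cor:rate} and Table~\ref{tab:examples}}

The first claim of the corollary follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and from \eqref{eq:basic}.

Let $\epsilon\le1$ and $\Psi\in\mathcal A(\epsilon)$. Let $M_r$ be the average of $\Psi$ over $[u,u+r]$. By \eqref{eq:A} and the Cauchy--Schwarz inequality, $|M_1|\le\epsilon$ and $|M_{2r}-M_r|\le\epsilon/2$ for $r\le1$. Also $|\Psi(u)-M_r|\le r$. Halving $r$ until it is below $\epsilon$ gives $\|\Psi\|_\infty\le C\epsilon\log(e/\epsilon)$. For $F$ on $[0,1]$ this bounds $\rho_F(\epsilon)$. Moreover,
\[
\beta_F\Big(\frac{\log m}{\sqrt m}\Big)\le\frac{\log m}{\sqrt m}\le C\sqrt{\frac dm}\log\frac{em}d .
\]

Conversely, suppose that $Q$ jumps at $t\in(0,1)$. For small $\epsilon$, consider
\[
\Psi(u)=\epsilon\,\Big(\log\frac{w(t)}{\max\{|u-t|,\epsilon\}}\Big)_+ .
\]
This function is $1$-Lipschitz, and $\int_0^1\Psi^2/w$ is at most $\epsilon^2$ times a constant depending on $t$. By scaling,
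\[
\|\Psi(\cdot+r)-\Psi\|_2^2\le\epsilon^2\int_\R\big(\log|x+r|-\log|x|\big)^2dx=C\epsilon^2r .
\]
So a fixed multiple of $\Psi$ lies in $\mathcal A(\epsilon)$, and $\rho_F(\epsilon)$ is at least of order $\epsilon\log(1/\epsilon)$. For $\epsilon$ bounded away from zero, use \eqref{eq:basic}. This proves the second claim of the corollary and the last row of the table.

In the first four rows, $Q$ is locally absolutely continuous. From $|\Psi|\le w$ and the Cauchy--Schwarz inequality,
\[
\rho_F(\epsilon)\le\int_{w\le\epsilon}wQ'+\epsilon\Big(\int_{w>\epsilon}w\,(Q')^2\Big)^{1/2}.
\]
The upper bounds follow because $Q'$ is, respectively, bounded, of order $1/(w\sqrt{\log(1/w)})$, of order $1/(1-u)$, and of order $(1-u)^{-1-1/\alpha}$. For the lower bounds, take small constant multiples of
\[
\epsilon w,\qquad
\min\Big\{w,\frac{\epsilon}{\sqrt{\log(1/w)\log\log(1/\epsilon)}}\Big\},\qquad
\min\Big\{w,\frac\epsilon{\sqrt{\log(1/\epsilon)}}\Big\},\qquad
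(\epsilon-|u-1+\epsilon|)_+ ,
\]
respectively. Each is $1$-Lipschitz and unimodal, has height $O(\epsilon)$, and satisfies $\int_0^1\Psi^2/w=O(\epsilon^2)$. So \eqref{eq:unimodal} shows that the multiples are admissible. Integrating them against $Q'$ gives the stated orders. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:extra}}

We may assume that $m$ is large.

(a) Let $2^L\le\sqrt m<2^{L+1}$. For $0\le\ell\le L$, take $n_\ell=\lfloor m2^{-3\ell/2}/4\rfloor$ individuals, and compare each with its own $2^\ell$ new individuals. This uses at most $m$ comparisons. Let $B$ be an individual's fraction of wins, and let $B',B''$ be the fractions in the two halves of its comparisons. Put $T_0=Q(B)$, and $T_\ell=Q(B)-(Q(B')+Q(B''))/2$ for $\ell\ge1$.

Then $|T_\ell|\le C_F(B'-B'')^2$ for $\ell\ge1$, so $\E T_\ell^2\le C_F4^{-\ell}$. The conditional means telescope, and $|\sum_\ell\E[T_\ell\mid X,U]-Q(U)|\le C_F2^{-L}$. Estimate $\Gamma(g)$ by the sum over $\ell$ of the group averages of $T_\ell g(X)$. Since $\sum_\ell4^{-\ell}/n_\ell\le C/m$, the claim follows from \eqref{eq:max}.

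(b) In the proof of Lemma~\ref{lem:cal}, sort the anchors first and locate each member of group $\ell$ by binary search, with $\ell+1$ comparisons. That proof needs only $N_\ell\ge K$ and $\sum_\ell2^{-\ell}/N_\ell\le CK^{-2}$. So we may take $N_\ell=\lceil K^22^{-\ell/2}\rceil$, and $m/2$ comparisons allow $K\ge c\sqrt m$.

For each of $\lfloor m/2\rfloor$ new individuals, draw $y$ uniformly from $[0,1]$. One comparison reveals $\ind{\hat U>F(y)}$, whose mean over $y$ is $Q(\hat U)$. With these surrogate labels, the fluctuation is at most $C\sqrt{d/m}$ and the bias is at most $\E|Q(\hat U)-Q(U)|\le C/K$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:pairs}}

By duality, there is a function $\theta$ with $|\theta|\le1$, $\int\theta=\int u\theta=0$ and $\int\theta Q=\mathrm{Err}(F)$. Let $X$ be a uniform sign and $\cH=\{x\mapsto\pm x\}$. For $b=\pm1$, give $U$ the conditional density $1+bX\theta$. With $\Theta(u)=\int_0^u\theta$, we have $\int\Theta=\int\theta\Theta=0$. Therefore
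\[
\Prob(U>U'\mid X,X')=\int_0^1(1+bX\theta)(u+bX'\Theta)\,du=\frac12 .
\]
On a matching, the law of the data thus does not depend on $b$. For a uniformly random $b$, the learner picks the wrong sign with probability $1/2$, at a cost of $4\,\mathrm{Err}(F)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:heap}}

Given $(X_0,U_0)$, all of $U_1,\dots,U_j$ lie below $U_0$ with probability $\Phi(U_0)^j$, and their order is then uniform. By the hook formula for trees \cite{Knuth}, a uniform order is a heap with probability $1/H_j$. This gives the conditional mean.

For the path, $H_j=j!$ is immediate. In the binary tree, let $t$ be the largest integer with $i2^t\le j$. The subtree of $i$ has fewer than $2^{t+1}\le2j/i$ nodes. Hence $H_j\le(2j)^j/j!\le(2e)^j$.

Finally, Bernstein's growth inequality \cite{DeL} bounds $|p|$ by $(3+\sqrt8)^k$ on the ellipse $|z|+|z-1|\le3$. This ellipse contains the unit disc, so Cauchy's estimate gives $|c_j|\le6^k$. \hfill$\square$

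\subsection{Proof of the upper bound in Theorem~\ref{thm:degree}}

We may assume that $n$ exceeds a universal constant and that $\Delta\ge2$. We may also assume $\Delta\le\sqrt n/\log n$, since beyond this value the claimed rate has order $\sqrt{d/n}$.

The Jackson kernel \cite[Chapter 7]{DeL} is an even trigonometric polynomial of degree at most $k$ that is the density of an angle $\Theta\in[-\pi,\pi]$ with $\E\Theta^2\le C/k^2$. For $z=(1+\cos\vartheta)/2$ and $v\in[0,1]$, put
\[
p_v(z)=\Prob\big((1+\cos(\vartheta+\Theta))/2>v\big).
\]
This is an even trigonometric polynomial in $\vartheta$, hence a polynomial in $z$ of degree at most $k$. It lies in $[0,1]$ and is continuous and nonincreasing in $v$. By Chebyshev's inequality,
\begin{equation}\label{eq:jackson}
|p_v(z)-\ind{z>v}|\le\min\{1,\,C/(k|z-v|)^2\}.
\end{equation}

\paragraph{Bounded degree.}
Let $p=\int_0^1p_{F(y)}\,dy$. Since $Q(z)=\int_0^1\ind{z>F(y)}\,dy$, inequality \eqref{eq:jackson} gives $\|p-Q\|_1\le C/k$. Average $T[p]g(X_0)$ over $\lfloor n/(k+1)\rfloor$ disjoint trees. By Lemma~\ref{lem:heap} and \eqref{eq:max},
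\[
\Dev\le C/k+C(k+1)6^k\max_{j\le k}H_j\,\sqrt{dk/n}.
\]
Take $k=\lfloor c\log n/\log\log n\rfloor$ for paths and $k=\lfloor c\log n\rfloor$ for binary trees, with $c$ small. As $d\le\sqrt n$, the second term is at most $Cn^{-1/8}$. This proves the claim for $2\le\Delta\le\Delta_0$, for any universal constant $\Delta_0$.

\paragraph{Rough ranking.}
Now let $\Delta>\Delta_0$, with $\Delta_0$ large. Put $D=\lfloor\Delta/100\rfloor$, $L=\lceil\log_2\log_2D\rceil$ and $\lambda=n^{-6/\Delta}$. Form disjoint layers $0,\dots,L+1$ of sizes
\[
N_\ell=\lfloor n2^{\ell-L-2}\lambda^\ell\rfloor .
\]
We have $2^L\le\log_2n$ and $\lambda^{L+1}\ge n^{-1/200}$. If $\Delta\ge\log^2n$, then also $\lambda^{L+1}\ge1/2$. It follows in all cases that $N_\ell\ge\max\{n^{0.99},D^2\log n\}$. The last layer has size $N=N_{L+1}\ge n/5$ when $\Delta\ge\log^2n$.

Each member of layer $\ell+1$ is compared with $D$ members of layer $\ell$, drawn uniformly with replacement. A member of layer $\ell$ is drawn a binomial number of times, with mean at most $4\lambda D$. This number exceeds $\Delta/2$ with probability at most $(8e\lambda D/\Delta)^{\Delta/2}\le n^{-3}$. If that happens for anyone, we use the empty graph and the estimator $0$. Our estimator will be bounded by $2$, so this changes $\Dev$ by $O(n^{-2})$, and we ignore it.

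The members of layer $\ell$ receive distinct ranks $R\in\{1/N_\ell,2/N_\ell,\dots,1\}$. In layer $0$ they are assigned by index. A member of the next layer that wins $W$ of its $D$ comparisons gets a score $Z$, equal to the $W$-th smallest rank among its opponents, with $Z=0$ if $W=0$. That layer is then ranked by $Z$, with ties broken by index. For $b\ge1/D$, call a layer \emph{$b$-good} if the following hold for every $t\in[0,1]$:
\begin{itemize}
\item the fraction of its members with $U\le t$ is within $1/D$ of $t$;
\item the fraction with $\ind{U\le t}\ne\ind{R\le t}$ is at most $b$.
\end{itemize}

Condition on the layers up to $\ell$, and suppose that layer $\ell$ is $b$-good. The triples $(X,U,Z)$ in the next layer are then i.i.d. Fix $U=u$ and $r\ge4/D$. If $Z>u+r$, then $u+r<1$, and the sum of $\ind{R'\le u+r}-\ind{U'\le u}$ over the opponents $(U',R')$ is negative. These $D$ terms are independent, with mean at least $r-2/D\ge r/2$ and second moment at most $b+2r$. If $Z<u-r$, then $u-r>0$, and the sum of $\ind{U'\le u}-\ind{R'\le u-r}$ is nonpositive; its terms obey the same bounds. Bernstein's inequality gives
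\begin{equation}\label{eq:tail}
\Prob(|Z-U|>r\mid X,U)\le C\exp\Big(-\frac{cDr^2}{b+r}\Big).
\end{equation}
After enlarging $C$, this holds for all $r>0$. Integrating over $U$, we get for every $t$
\[
\Prob\big(\ind{U\le t}\ne\ind{Z\le t}\big)\le C\sqrt{b/D}.
\]

The indicator of this event is $\ind{U\le t}+\ind{Z\le t}-2\,\ind{\max\{U,Z\}\le t}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the three empirical distribution functions are all uniformly within $1/D$ of their means, except with probability $6n^{-2}$. The empirical fraction of disagreements between $\ind{U\le t}$ and $\ind{Z\le t}$ is then at most $C\sqrt{b/D}$.

The sets $\{Z\le t\}$ and $\{R\le t\}$ in the new layer are nested. Their relative sizes differ by at most this fraction plus $2/D$. Hence the new layer is $C_1\sqrt{b/D}$-good for a universal $C_1\ge1$.

Layer $0$ is $1$-good except with probability $2n^{-2}$. By induction, with probability at least $1-1/n$, each layer $\ell\le L$ is $b_\ell$-good with $Db_\ell=C_1^2D^{2^{-\ell}}$. In particular $b_L\le2C_1^2/D$. From now on we condition on such an outcome of layers $0,\dots,L$. By \eqref{eq:tail}, the last layer consists of $N$ i.i.d.\ triples with
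\begin{equation}\label{eq:rough}
\Prob(|Z-U|>r/D\mid X,U)\le Ce^{-cr}.
\end{equation}

\paragraph{Heaps inside a window.}
Let $k=\lfloor c_0\log n\rfloor$, with $c_0$ chosen below. Split the last layer into $M=\lfloor N/((k+1)D)\rfloor$ groups, each made of $k+1$ blocks of size $D$. Arrange the blocks of each group as the binary tree, and compare all pairs from adjacent blocks. Degrees in the last layer are now at most $4D\le\Delta$. This completes the design.

Since $\Gamma(g)=\int_0^1\E[g(X)\ind{U>F(y)}]\,dy$, it suffices to estimate $\E[g(X)\ind{U>t}]$ for each fixed $t\in[0,1]$, with an error bound that does not depend on $t$.

By \eqref{eq:rough}, there is a constant $r_0$ with $\Prob(|Z-U|\le(r_0-1)/D\mid U)\ge1/2$. Call an individual \emph{narrow} if $|Z-t|\le r_0/D$, and \emph{wide} if $|Z-t|\le k/D$. An individual with $|U-t|\le1/D$ is narrow with conditional probability at least $1/2$. Together with \eqref{eq:rough}, this gives
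\[
\frac1{2D}\le\Prob(\text{narrow})\le\frac CD,\qquad \Prob(\text{wide})\le\frac{Ck}D .
\]
It also shows that the distribution function $\Phi$ of $U$ among narrow individuals satisfies
\[
|\Phi(u)-\Phi(t)|\ge c\min\{1,D|u-t|\}\qquad(0\le u\le1).
\]
Define
\[
s_v=\ind{Z>t+k/D}+\ind{\text{wide}}\,p_v(\Phi(U)),\qquad A_v(g)=\E[s_v\,g(X)],
\]
and let $v^*=\Phi(t)$. Consider separately individuals that are not wide, wide with $|U-t|\le1/D$, and wide with $|U-t|>1/D$. By \eqref{eq:rough} and \eqref{eq:jackson},
\begin{equation}\label{eq:bias}
\delta:=\E\big|s_{v^*}-\ind{U>t}\big|
\le\frac{Ce^{-ck}}D+\frac C{kD}+\frac{Ck}D\cdot\frac1{k^2}\le\frac C{kD}.
\end{equation}

We can estimate $A_v(g)$ without knowing $\Phi$. Call a group \emph{usable} if its root block has a wide member and every other block has a narrow member. This has probability at least $(1-e^{-1/2})^{k+1}\ge3^{-k-1}$. In each usable group, select the first such member of every block. Given the set of usable groups, the selected individuals are independent, each with the law conditioned on being wide or narrow. By Lemma~\ref{lem:heap}, $T[p_v]g(X_0)$ is then unbiased for $\E[p_v(\Phi(U))g(X)\mid\text{wide}]$.

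Average this over the usable groups and clip the result to $[-1,1]$, using $0$ if no group is usable. Multiply by the empirical fraction of wide individuals, and add the empirical mean of $\ind{Z>t+k/D}g(X)$. Call the result $\hat A_v(g)$, and put
\[
\eta=\sup_{v\in[0,1]}\ \sup_{g\in\cH\cup\{1\}}|\hat A_v(g)-A_v(g)| .
\]
The number $M'$ of usable groups is binomial, so $\E(1+M')^{-1}\le3^{k+1}/M$. Apply \eqref{eq:max} to each $I_jg(X_0)$, and use the bounds on $c_j$ and $H_j$ from Lemma~\ref{lem:heap}, which are uniform in $v$. This gives
\[
\E\eta\le C\sqrt{\frac dN}+\frac{Ck}D\,C^k\sqrt{\frac dM}
\le C\sqrt{\frac dN}\Big(1+\frac{C_2^k}{\sqrt D}\Big)
\]
for a universal $C_2$. Choose $c_0$ so that $C_2^k\le n^{1/100}$. If $D\ge n^{1/50}$, then $N\ge n/5$ and $\E\eta\le C\sqrt{d/n}$. Otherwise, $N\ge n^{0.99}$ and $d\le\sqrt n$ give $\E\eta\le Cn^{-0.23}\le C/(\Delta\log n)$.

\paragraph{Choosing the level.}
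The value $v^*$ is unknown. Let $\hat v$ minimize $|\hat A_v(1)-(1-t)|$. Comparing with $v^*$ gives $|A_{\hat v}(1)-A_{v^*}(1)|\le2\eta+2\delta$. Since $s_v$ is monotone in $v$, for all $v$ and all $|g|\le1$ we have
\[
|A_v(g)-A_{v^*}(g)|\le\E|s_v-s_{v^*}|=|A_v(1)-A_{v^*}(1)|.
\]
Therefore
\[
\sup_{g\in\cH}\big|\hat A_{\hat v}(g)-\E[g(X)\ind{U>t}]\big|\le3\eta+3\delta .
\]
By \eqref{eq:bias}, the expectation of the right side is at most $C\sqrt{d/n}+C/(\Delta\log n)$. Integrate over $y$ with $t=F(y)$, add $O(1/n)$ for the excluded events, and apply \eqref{eq:erm}. \hfill$\square$

\subsection{Proof of the lower bound in Theorem~\ref{thm:degree}}

Let $F$ be uniform on $[0,\frac13]\cup[\frac23,1]$, so that $Q(u)=\frac23u+\frac13\ind{u>\frac12}$.

For the term $\sqrt{d/n}$, use the family of Appendix~\ref{sec:lowerproof} with $\Psi=\epsilon w$ and $\epsilon=\sqrt{d/n}$. Even with all targets revealed, the Fisher information for $b_j$ is at most $2a^2\epsilon^2$ times the number of individuals of type $j$. The same argument gives excess risk at least $c\epsilon$. This also covers bounded $n$. The case $\Delta=1$ follows from Proposition~\ref{prop:pairs}. So assume that $\Delta\ge2$ and that $n$ is large.

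\paragraph{Two distributions.}
Write $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$. Take a nonzero, smooth, even, nonnegative function with compact support in $(-\frac12,\frac12)$. Let $\kappa_1$ be the square of its Fourier transform, normalized to integrate to $1$. For $B\ge1$, put $\kappa(x)=\kappa_1(x/B)/B$. Then $\kappa$ is an even Schwartz density, $\hat\kappa$ is supported in $(-1/B,1/B)$, and $\kappa\ge c/B$ on $[-\frac12,\frac12]$. By Poisson summation, $\sum_{z\in\Z}\kappa(x+z)=1$ for all $x$.

Let $p=1/(e^2\Delta)$ and $t\in\R$. Let $V$ equal each of $\pm\infty$ with probability $(1-p)/2$, and each integer $v$ with probability $p\kappa(v-t)$. Independently, let $S$ be uniform on $[0,1]$, and let $X\in\{\pm1\}$ satisfy $\E[X\mid S]=\cos2\pi S$. On the event $V=v$, define
\[
U=\Prob(V<v)+S\,\Prob(V=v),\qquad Y=Q(U).
\]
Then $U$ is uniform, and targets are ordered lexicographically by $(V,S)$. Since $\cos2\pi s$ is orthogonal to $1$ and $s$ on $[0,1]$, we have $\E[XU]=0$.

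The continuous function $t\mapsto\sum_{v<0}\kappa(v-t)+\frac34\kappa(t)$ is above $\frac12$ at $t=0$ and below $\frac12$ at $t=\frac12$. So it equals $\frac12$ at some $t_0\in(0,\frac12)$. For $t=t_0$, the event $U>\frac12$ means that $V>0$, or that $V=0$ and $S>\frac34$. For $t=-t_0$, the same holds with $\frac14$ in place of $\frac34$. Hence
\[
\E[XY]=\pm\frac{p\,\kappa(t_0)}{6\pi}\qquad\text{for }t=\pm t_0 .
\]
Take $\cH=\{x\mapsto\pm x\}$. If the laws of the data under $\pm t_0$ are within total variation distance $\frac12$, then the minimax excess risk is at least $c/(\Delta B)$. It remains to choose $B$.

Reveal to the learner all $(X_i,S_i)$, the graph, and all infinite values $V_i$. The law of this information does not depend on $t$. It determines every comparison except those between individuals with finite $V$. These individuals induce a subgraph whose components are conditionally independent.

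A vertex lies in at most $(e\Delta)^s$ connected sets of size $s$. Let $s_0=\lceil\log4n\rceil$. The probability that some component has $s_0$ or more vertices is therefore at most $n(e\Delta p)^{s_0}\le\frac14$.

\paragraph{The case $\Delta\ge3$.}
Take $B=s_0$. In a component of size $s\le B$, the comparisons are determined by the $S_i$ and the differences $V_i-V_1$. These differences equal $(z_i)$ with probability
\[
\sum_{v\in\Z}\prod_{i\le s}\kappa(v+z_i-t).
\]
The Fourier transform of $x\mapsto\prod_i\kappa(x+z_i)$ is supported in $(-1,1)$. By Poisson summation, the probability does not depend on $t$. The total variation distance is thus at most $\frac14$, which gives the lower bound $c/(\Delta\log n)$.

\paragraph{The case $\Delta=2$.}
The components are now paths and cycles, and a smaller $B$ suffices.

\begin{lem}\label{lem:path}
Let $B\ge12$ and $\delta=(2/B)^{\lfloor B/12\rfloor}$. On a path or cycle of $s$ individuals with finite $V_i$ and fixed distinct $S_i$, the probability of any outcome of the comparisons varies with $t$ by at most $Cs^2B\delta^{1/4}$.
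\end{lem}

\begin{proof}
Consider a path first. An outcome states that $V_j-V_{j+1}\in Z_j$ for $1\le j<s$, where each $Z_j$ is a half-line of integers. Put $Z_s=\Z$ and $\psi_0=1$, and define
\[
f_j=\kappa\,\psi_{j-1},\qquad\psi_j(x)=\sum_{z\in Z_j}f_j(x+z).
\]
Then $0\le\psi_j\le1$, the function $\psi_s$ has period $1$, and the outcome has probability $\psi_s(-t)$.

For $1\le j<s$, the difference $\psi_j(x+1)-\psi_j(x)$ is, up to sign, a translate of $f_j$. Hence the tempered distribution $\hat\psi_j$ is a function away from the integers, and
\[
|\hat\psi_j(\xi)|=\frac{|\hat f_j(\xi)|}{2|\sin\pi\xi|}\le|\hat f_j(\xi)|\le1
\qquad\big(\tfrac16<|\xi|<\tfrac56\big).
\]
Also $\hat\psi_0$ vanishes on this band, $\hat f_j=\hat\kappa*\hat\psi_{j-1}$, and $\|\hat\kappa\|_1\le2/B$. By induction on $r$, for all $j<s$ we get $|\hat\psi_j(\xi)|\le(2/B)^r$ whenever $\big||\xi|-\frac12\big|<\frac13-\frac rB$. In particular,
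\begin{equation}\label{eq:band}
|\hat\psi_j(\xi)|\le\delta\qquad\big(\tfrac14<|\xi|<\tfrac34,\ 0\le j<s\big).
\end{equation}

We next show that higher frequencies are small too. Fix a Schwartz function $\chi$ with $0\le\hat\chi\le1$, $\hat\chi=1$ on $[-0.4,0.4]$, and $\hat\chi=0$ outside $[-0.6,0.6]$. Let $e_j=\kappa\,(\chi*\psi_{j-1})-\chi*f_j$. Then
\[
\hat e_j(\xi)=\int\hat\kappa(\xi-\xi')\big(\hat\chi(\xi')-\hat\chi(\xi)\big)\hat\psi_{j-1}(\xi')\,d\xi' .
\]
The kernel vanishes unless both $|\xi|$ and $|\xi'|$ lie in $[0.4-1/B,\,0.6+1/B]\subset(\frac14,\frac34)$. By \eqref{eq:band}, $|e_j|\le\|\hat e_j\|_1\le\delta$. We also have
\[
|e_j(x)|\le\|\chi\|_1\kappa(x)+(|\chi|*\kappa)(x)\le\frac{CB}{1+x^2}.
\]
The geometric mean of these two bounds, with weights $\frac14$ and $\frac34$, gives $\sum_{z\in\Z}|e_j(x+z)|\le CB\delta^{1/4}$.

Now $f_j-\chi*f_j=\kappa\,(\psi_{j-1}-\chi*\psi_{j-1})+e_j$. Sum this over the translates by $Z_j$ and use $\sum_z\kappa(x+z)=1$. We obtain
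\[
\|\psi_j-\chi*\psi_j\|_\infty\le\|\psi_{j-1}-\chi*\psi_{j-1}\|_\infty+CB\delta^{1/4}.
\]
Since $\psi_0=\chi*\psi_0$, it follows that $\|\psi_s-\chi*\psi_s\|_\infty\le CsB\delta^{1/4}$. The function $\chi*\psi_s$ is constant because $\psi_s$ has period $1$. This proves the bound $CsB\delta^{1/4}$ for paths.

On a cycle, take two outcomes that differ on one edge. Their probabilities add up to that of an outcome on a path. An outcome directed all the way around the cycle has probability zero, and every outcome is at most $s$ reversals away from it. So each probability on the cycle is a signed sum of at most $s$ probabilities on paths.
\end{proof}

There are at most $n$ components, and one of size below $s_0$ has at most $2^{s_0}\le Cn$ outcomes. By Lemma~\ref{lem:path}, the total variation distance is at most $\frac14+Cn^2s_0^2B\delta^{1/4}$. This is below $\frac12$ for $B=C_3\log n/\log\log n$, with $C_3$ a large universal constant. The lower bound $c\log\log n/\log n$ follows. \hfill$\square$

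\end{document}
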